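# The feasible sets on which an adaptive extragradient-like method converges for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thong, Yang, Cho and Rassias proved strong convergence of a subgradient extragradient method with adaptive stepsizes for solvable variational inequalities in a Hilbert space $H$. Their mapping $A$ is Lipschitz continuous and pseudomonotone on all of $H$, and $\|A\cdot\|$ is sequentially weakly lower semicontinuous on the feasible set $C$. We show that "pseudomonotone on $H$" can be replaced by "pseudomonotone on $C$" if and only if $C$ is boundedly compact or lies in no closed hyperplane. On every other closed convex set, for all admissible parameters and every starting point, some mapping satisfying the weakened assumptions produces iterates that do not even converge weakly. A tangential form of the semicontinuity assumption restores convergence on all closed convex sets. The proof of convergence shows that weak limits of approximate solutions are solutions. If $C$ is bounded and Lipschitz continuity is replaced by any weaker concave modulus of continuity, the weakened assumptions guarantee this property exactly when $C$ is compact or its affine hull is $H$.

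**Keywords** Subgradient extragradient method · Mann type method · Variational inequality problem · Pseudomonotone mapping · Convex set with empty interior

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:H\to H$. We study the *variational inequality problem* **(VI)**:

$$\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge 0 \text{ for every } x\in C.$$

Its solution set is written $VI(C,A)$.

Korpelevich's extragradient method [10] projects twice onto $C$ in each iteration. In the *subgradient extragradient method* of Censor et al. [3],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{T_n}(x_n-\lambda Ay_n),$$

the second projection is onto a half-space $T_n\supset C$. For monotone mappings, Kraikaew and Saejung [11] obtained strong convergence by adding a Halpern step, and Yang et al. [19] gave a stepsize rule that does not use the Lipschitz constant.

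Pseudomonotone mappings in Euclidean spaces were treated in [4]. In infinite dimensions, the main difficulty is to show that weak cluster points of the iterates are solutions. Vuong [18] and Boţ et al. [2] did this for sequentially weakly continuous mappings. Thong, Yang, Cho and Rassias [16] (see also [1, 13]) used the weaker assumption

$$\{u_k\}\subset C,\quad u_k\rightharpoonup z\quad\Longrightarrow\quad \|Az\|\le\liminf_{k\to\infty}\|Au_k\|. \tag{N}$$

They proved that Algorithm 3.1 below converges strongly to the minimum-norm solution if a solution exists and $A$ is Lipschitz continuous, satisfies (N), and is pseudomonotone *on $H$*.

The last assumption concerns points that play no part in **(VI)**. It enters through Vuong's argument, which applies pseudomonotonicity at points $x+\epsilon Ay_n/\|Ay_n\|^2$ that may lie outside $C$. Yet the model mapping $Au=(\beta-\|u\|)u$ of [16, Example 1] is pseudomonotone on its feasible set and not on $H$. Extending $A|_C$ is not an obvious remedy, since Lipschitz quasiconvex functions already fail in general to have Lipschitz quasiconvex extensions [6]. Results that propagate generalized monotonicity from dense subsets [12] do not apply either: common feasible sets, such as order intervals in $L^2$, are nowhere dense. This leads to the following question.

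*For which sets $C$ does the theorem of [16] remain true when $A$ is pseudomonotone only on $C$?*

We have not found this question in the literature. The answer is that $C$ must be boundedly compact or lie in no closed hyperplane (Theorem 3.3). Thus no interior point is needed, while a single linear equality constraint can invalidate the theorem.

For sufficiency, we replace Vuong's perturbation by a Gronwall inequality along segments of $C$. This gives one convergence theorem (Theorem 3.1) that also covers monotone mappings and sequentially weakly continuous mappings on arbitrary $C$. For necessity, we construct a divergent example on every closed convex set that is not boundedly compact (Theorem 3.2). The construction also shows that (N) cannot be deleted from the theorem of [16] on any such set. Finally, Theorem 3.4 shows that Lipschitz continuity is the exact regularity required by the weak cluster point argument.

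Sect. 2 collects definitions and known lemmas. Sect. 3 contains the results and their proofs. Sect. 4 applies them to concrete feasible sets.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_D$ for the metric projection onto a closed convex set $D$, and $t_+=\max\{t,0\}$. The set $C$ is *boundedly compact* if its closed bounded subsets are compact. Throughout,

$$V=\overline{\operatorname{span}}\,(C-C).$$

Thus $V=H$ if and only if $C$ lies in no closed hyperplane.

**Definition 2.1** Let $A:C\to H$.

(1) $A$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

(2) A sequence $\{y_k\}\subset C$ is an *approximate solution sequence* if there are $\epsilon_k\to0$ such that
$$\langle Ay_k,x-y_k\rangle\ge-\epsilon_k(1+\|x-y_k\|),\quad\forall x\in C.$$

(3) $A$ has *property* (W) if the limit of every weakly convergent approximate solution sequence belongs to $VI(C,A)$.

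The product of a monotone mapping and a positive function is pseudomonotone.

**Lemma 2.1** ([5]) *If $A$ is continuous and pseudomonotone on $C$, then $z\in C$ solves* **(VI)** *if and only if $\langle Ax,x-z\rangle\ge0$ for all $x\in C$. In particular, $VI(C,A)$ is closed and convex.*

**Lemma 2.2** ([15]) *Let $a_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ along every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3 Main results

We use the following conditions.

**Condition 1** *$C\subset H$ is nonempty, closed and convex.*

**Condition 2** *$A:H\to H$ is $L$-Lipschitz continuous, and it is pseudomonotone on $C$.*

**Condition 3** *$VI(C,A)\neq\emptyset$.*

**Condition 4** *$\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $a<\beta_n<1-\gamma_n$ for some $a>0$.*

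If a Lipschitz continuous pseudomonotone mapping $A$ is given only on $C$, then $A\circ P_C$ satisfies Condition 2. We state the method of [16] without its stopping test, so that it always generates an infinite sequence.

**Algorithm 3.1** ([16])

**Initialization:** Choose $\lambda_0>0$, $\mu\in(0,1)$ and $x_0\in H$.

**Step 1.** Put $y_n=P_C(x_n-\lambda_nAx_n)$.

**Step 2.** Put $w_n=P_{T_n}(x_n-\lambda_nAy_n)$, where $T_n=\{x:\langle x_n-\lambda_nAx_n-y_n,x-y_n\rangle\le0\}$.

**Step 3.** Put $x_{n+1}=(1-\gamma_n-\beta_n)x_n+\beta_nw_n$. With $r_n^2=\|x_n-y_n\|^2+\|w_n-y_n\|^2$, put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu r_n^2}{2\langle Ax_n-Ay_n,w_n-y_n\rangle}\Big\}$$
if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise.

The problem **(VI)** depends only on $P_VA$. Accordingly, we introduce a tangential substitute for (N):

$$\{u_k\}\subset C,\quad u_k\rightharpoonup z,\quad P_VAu_k\to0\quad\Longrightarrow\quad z\in VI(C,A). \tag{T}$$

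**Remark 3.1** Under Conditions 1 and 2, (T) holds in each of the following cases:

(a) $C$ is boundedly compact;

(b) $A$ is sequentially weakly continuous on $C$;

(c) $P_VA$ satisfies (N), as happens when $A$ satisfies (N) and $V=H$;

(d) $A$ is monotone on $C$.

Indeed, (a)–(c) give $P_VAz=0$. In case (d), we have $\langle Ax,x-u_k\rangle\ge\langle P_VAu_k,x-u_k\rangle\to0$ for $x\in C$, and Lemma 2.1 applies.

The first lemma is the standard estimate from [16, 19], written for an arbitrary point of $C$.

**Lemma 3.1** *Under Conditions 1 and 2, $\{\lambda_n\}$ is nonincreasing, $\lambda_n\ge\min\{\lambda_0,\mu/L\}$, and for all $v\in C$,*
$$\|w_n-v\|^2\le\|x_n-v\|^2-\Big(1-\mu\frac{\lambda_n}{\lambda_{n+1}}\Big)r_n^2+2\lambda_n\langle Ay_n,v-y_n\rangle. \tag{1}$$

*Proof* The lower bound on $\lambda_n$ follows from $2\langle Ax_n-Ay_n,w_n-y_n\rangle\le Lr_n^2$. Using first $v\in T_n$ and then $w_n\in T_n$, we get
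$$\begin{aligned}\|w_n-v\|^2&\le\|x_n-v\|^2-\|x_n-w_n\|^2+2\lambda_n\langle Ay_n,v-w_n\rangle\\&\le\|x_n-v\|^2-r_n^2+2\lambda_n\langle Ax_n-Ay_n,w_n-y_n\rangle+2\lambda_n\langle Ay_n,v-y_n\rangle.\end{aligned}$$
The definition of $\lambda_{n+1}$ now gives (1). □

The next lemma makes pseudomonotonicity quantitative without leaving $C$. Its local step is a Lipschitz version of the first-order necessary condition for pseudomonotonicity in [9].

**Lemma 3.2** *Assume Conditions 1 and 2. Let $x,y\in C$ and suppose that $\|P_VAu\|\ge m>0$ for all $u\in[x,y]$. Then*
$$\langle Ay,x-y\rangle_+\le e^{2L\|x-y\|/m}\,\langle Ax,x-y\rangle_+. \tag{2}$$

*Proof* Let $x\ne y$ and $0<m'<m$. Consider the convex hulls $D$ of finite subsets of $C$ containing $x$ and $y$. The spaces $F=\operatorname{span}(D-D)$ form a directed family whose union is dense in $V$. Since $A([x,y])$ is compact, we can choose $D$ with $\|P_FAu\|>m'$ on $[x,y]$.

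Suppose first that $x$ and $y$ lie in the relative interior of $D$. Put
$$e=\frac{y-x}{\|y-x\|},\qquad f(t)=\langle A(x+te),e\rangle,\quad 0\le t\le\|y-x\|.$$
Fix $t$, and let
$$u=x+te,\qquad e_0=e-f(t)\frac{P_FAu}{\|P_FAu\|^2}.$$
Then $e_0\in F$, $\langle Au,e_0\rangle=0$, $\|e_0\|\le1$ and $\|e-e_0\|\le|f(t)|/m'$. For small $h>0$ we have $u+he_0\in D$, so pseudomonotonicity gives $\langle A(u+he_0),e_0\rangle\ge0$. Hence
$$\begin{aligned}f(t+h)-f(t)&\ge\langle A(u+he)-Au,e-e_0\rangle+\langle A(u+he)-A(u+he_0),e_0\rangle\\&\ge-2Lh|f(t)|/m'.\end{aligned}$$
The Lipschitz function $\chi=(-f)_+$ therefore satisfies $\chi'\le(2L/m')\chi$ almost everywhere. Gronwall's inequality gives (2) with $m'$ in place of $m$.

In general, move $x$ and $y$ slightly towards a relative interior point of $D$ and pass to the limit. Finally, let $m'\to m$. □

**Lemma 3.3** *Under Conditions 1 and 2, properties* (T) *and* (W) *are equivalent.*

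*Proof* A sequence in $C$ with $P_VAu_k\to0$ is an approximate solution sequence, so (W) implies (T).

Conversely, assume (T), and let $y_k\rightharpoonup z$ be an approximate solution sequence. Suppose that $\langle Az,x'-z\rangle<0$ for some $x'\in C$. Choose $x=z+s(x'-z)$ with $s\in(0,1)$ so small that $\langle Au,x'-z\rangle<0$ for all $u\in[z,x]$. Then $[z,x]$ contains no solution, and $\langle Ax,z-x\rangle>0$.

There is $m>0$ such that $\|P_VAu\|\ge m$ on $[y_k,x]$ for all large $k$. Otherwise, along a subsequence, there would be points $u_k=(1-t_k)y_k+t_kx$ with $t_k\to t\in[0,1]$ and $P_VAu_k\to0$. By (T), their weak limit $(1-t)z+tx$ would be a solution.

Since $\{y_k\}$ is bounded, Lemma 3.2 gives a constant $K$ such that, for large $k$,
$$\langle Ax,y_k-x\rangle\le K\langle Ay_k,y_k-x\rangle_+\to0.$$
Thus $\langle Ax,z-x\rangle\le0$, a contradiction. □

**Theorem 3.1** *Assume Conditions 1–4 and* (T)*. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the minimum-norm element $x^*$ of $VI(C,A)$.*

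*Proof* With Lemma 3.3 available, we can follow the scheme of [16]. Put $a_n=\|x_n-x^*\|^2$ and $z_n=x_{n+1}/(1-\gamma_n)$. The point $z_n$ is a convex combination of $x_n$ and $w_n$, with weight at least $a$ on $w_n$. Since $\lambda_n/\lambda_{n+1}\to1$ and $\langle Ay_n,x^*-y_n\rangle\le0$, inequality (1) gives, for large $n$,
$$\|z_n-x^*\|^2\le a_n-a'r_n^2,\qquad a'=a(1-\mu)/2.$$
From $x_{n+1}-x^*=(1-\gamma_n)(z_n-x^*)-\gamma_nx^*$ we conclude that $\{x_n\}$ is bounded and that, for large $n$,
$$a_{n+1}\le a_n-a'r_n^2+\gamma_n\|x^*\|^2,\qquad a_{n+1}\le(1-\gamma_n)a_n+2\gamma_n\langle x^*,x^*-x_{n+1}\rangle.$$

Suppose that $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. The first inequality gives $r_{n_k}\to0$, and hence $x_{n_k+1}-y_{n_k}\to0$. By Step 1,
$$\langle Ay_n,x-y_n\rangle\ge-(L+\lambda_n^{-1})\,r_n\|x-y_n\|,\quad\forall x\in C.$$
So $\{y_{n_k}\}$ is an approximate solution sequence, and its weak cluster points are solutions by Lemma 3.3. As $x^*=P_{VI(C,A)}0$, it follows that $\limsup_k\langle x^*,x^*-x_{n_k+1}\rangle\le0$. Lemma 2.2 yields $a_n\to0$. □

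We turn to the converse. Leading an iteration in small steps along a weakly null curve is an idea familiar from [7, 8]. Here the curve must fit inside a prescribed set, and the iterates must return to its starting point infinitely often.

**Lemma 3.4** *Assume Condition 1 and suppose that $C$ is not boundedly compact. Then there are $x^*\in C$, $\kappa>0$, a closed subspace $E$, a skew-adjoint operator $J$ on $E$ with $\|J\|\le4$, and $\phi\in E$ with $\|\phi\|=\|J\phi\|=1$, such that the vectors $\phi_t=e^{tJ}\phi$, $t\in\mathbb R$, satisfy:*

(a) *$\langle\phi_s,\phi_t\rangle\ge0$, $\phi_t\rightharpoonup0$ as $|t|\to\infty$, and the $\phi_t$ span a dense subspace of $E$;*

(b) *$x^*+\kappa\phi_t\in C$ for all $t$;*

(c) *$x^*+\kappa\phi$ is orthogonal to $E$.*

*Proof* We first find an orthogonal simplex in $C$. There are $p\in C$, $\eta>0$ and $v_k\rightharpoonup0$ with $p+v_k\in C$ and $\|v_k\|\ge8\eta$. Let
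$$z=p+\sum_{k\ge1}2^{-k-1}v_k,\qquad W=\operatorname{span}\{v_k\}.$$
Then $z+v_k/2\in C$. Also, for each finite-dimensional subspace $W_0\subset W$, we have $z+w\in C$ for all sufficiently small $w\in W_0$.

Suppose that $f_1,\dots,f_{j-1}$ have been chosen, and put $\Lambda v=(\langle z,v\rangle,\langle f_1,v\rangle,\dots,\langle f_{j-1},v\rangle)$. Choose a finite-dimensional $W_0\subset W$ with $\Lambda W_0=\Lambda W$. Since $\Lambda v_k\to0$, there are $v_k'\in W_0$ with $v_k'\to0$ and $\Lambda v_k'=\Lambda v_k$. For large $k$,
$$z+\tfrac14(v_k-v_k')=\tfrac12\big(z+\tfrac12v_k\big)+\tfrac12\big(z-\tfrac12v'_k\big)\in C,\qquad\|v_k-v'_k\|\ge4\eta.$$
Let $f_j$ be the unit vector in the direction of such a $v_k-v_k'$. We obtain an orthonormal sequence, orthogonal to $z$, with $z+\eta f_j\in C$. Relabel it as $f$ and $e_k$, $k\in\mathbb Z$. Then $z+\alpha f+\sum\alpha_ke_k\in C$ whenever the coefficients are nonnegative with sum at most $\eta$.

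Next, let $E_0=\overline{\operatorname{span}}\{e_k\}$ and $\psi_t=\sum_k\Psi(k-t)e_k$, where
$$\Psi(s)=\Big(\frac{\sin(\pi s/2)}{\pi s/2}\Big)^2=\frac1\pi\int_{-\pi}^{\pi}\Big(1-\frac{|\xi|}{\pi}\Big)e^{is\xi}\,d\xi.$$
The coefficients of $\psi_t$ are nonnegative, and their sum is bounded uniformly in $t$. Up to a constant factor, they are the Fourier coefficients of $(1-|\xi|/\pi)e^{-it\xi}$. Hence $\psi_t=e^{tJ_0}\psi_0$, where $J_0$ is the real skew-adjoint operator with Fourier multiplier $-i\xi$. The Riemann–Lebesgue lemma and uniqueness of the Fourier transform give (a) for $\psi_t$ in $E_0$. Moreover, $\|J_0\|=\pi$ and $\|J_0\psi_0\|=\pi\|\psi_0\|/\sqrt{10}$. After normalizing and rescaling time, we have $\|\psi_0\|=\|J_0\psi_0\|=1$ and $\|J_0\|=\sqrt{10}$.

Finally, consider the linear isometry from $E_0$ into $H$ that fixes $E_0\cap\psi_0^\perp$ and sends $\psi_0$ to $\phi=(\psi_0-f)/\sqrt2$. It carries $E_0,J_0,\psi_t$ to $E,J,\phi_t$. Put
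$$x^*=z+2\kappa(\psi_0+f)-\kappa\phi.$$
Then (a) and (c) hold. With $c=\langle\psi_t,\psi_0\rangle\in[0,1]$, we have
$$x^*+\kappa\phi_t=z+\kappa\Big[\psi_t+\Big(2-c-\frac{1-c}{\sqrt2}\Big)\psi_0+\Big(2+\frac{1-c}{\sqrt2}\Big)f\Big].$$
The bracket has nonnegative coefficients with uniformly bounded sum, so (b) holds for small $\kappa$. Letting $t\to\infty$ gives $x^*\in C$. □

**Theorem 3.2** *Assume Conditions 1 and 4, and suppose that $C$ is not boundedly compact. Let $\lambda_0>0$, $\mu\in(0,1)$ and $x_0\in H$ be arbitrary.*

(1) *There is a Lipschitz continuous mapping $A$, pseudomonotone on $H$, for which* **(VI)** *has exactly one solution and the sequence $\{x_n\}$ of Algorithm 3.1 does not converge weakly. This mapping is the product of a positive function and an affine monotone mapping.*

(2) *If $C$ lies in a closed hyperplane, there is a mapping $A$ satisfying Condition 2 and* (N) *for which* **(VI)** *has exactly one solution and $\{x_n\}$ does not converge weakly.*

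*Proof* Take the objects of Lemma 3.4. Use $(x-x^*)/\kappa$ as the new variable and multiply the mapping by $\lambda_0/\kappa$. Then $\lambda_0=1$, the set $C$ contains $0$ and all $\phi_t$, and the only change in the algorithm is that
$$x_{n+1}=x_n+\beta_n(w_n-x_n)+\gamma_n(\phi+b-x_n)\quad\text{for some fixed } b\perp E. \tag{3}$$

We have
$$\|\phi_t-\phi\|\le|t|,\qquad\|\phi_t-\phi-tJ\phi\|\le2t^2. \tag{4}$$
Fix $\tau_0>0$ such that $\langle\phi_s,\phi_t\rangle\le1/8$ for $|s-t|\ge\tau_0$. The curve $\phi_t$ is weakly null and hence not periodic, so $\inf_{t\ge1/4}\|\phi_t-\phi\|>0$. By (4), we can fix $\rho\in(0,10^{-6}]$ such that $\|\phi_t-\phi\|\ge\rho/2$ for all $t\ge\rho$. Put
$$R=1+\max\{\|x_0\|,\|\phi+b\|\},\qquad\delta=100\rho^2,\qquad\delta_1=\frac{\delta^2}{32R},\qquad\epsilon=\frac{\mu\delta}{4R^2}.$$

Three more objects will be chosen later, in this order: a number $M\ge4$, a number $\epsilon_1\in(0,\epsilon]$, and a positive nonincreasing function $\sigma$ on $[0,\infty)$ with $\sigma(t)\le\epsilon_1e^{-t}$. Let $Q=I-P_E$, and let $\Pi$ be the projection onto the ball of radius $R$ about $0$. Define
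$$\begin{aligned}g_0(x)&=\min\Big\{\sigma(0),\ \inf_{t\ge0}\big[\sigma(t)+\epsilon(3\delta-\langle x,\phi_t\rangle)_+\big]\Big\},\\ g_1(x)&=\epsilon_1\sup_{t\ge\rho}e^{-t}\big(30\delta-\|x-\phi_t\|\big)_+,\\ g_2(x)&=\epsilon\big(\|Q\Pi x\|-\delta_1\big)_+,\end{aligned}$$
and
$$g=g_0+g_1+g_2,\qquad B=Q-M^{-1}JP_E,\qquad A_1x=g(x)B\Pi x.$$
For part (2), take a unit vector $\nu\perp C$ and put
$$A_2x=P_{\nu^\perp}A_1x+\sqrt{1-\|P_{\nu^\perp}A_1x\|^2}\;\nu.$$
Below, $A$ denotes either $A_1$ or $A_2$.

The term $g_2$ will keep the iterates near $E$, and $g_1$ will carry them far along the curve. The term $g_0$ makes $g$ positive, but it will be too small to prevent their return to $\phi$.

**Claim 1.** *The mapping $A$ has the stated continuity and pseudomonotonicity properties, $A_2$ satisfies* (N)*, and $VI(C,A)=\{0\}$. Moreover, $\lambda_n=1$, $\|x_n\|\le R-1$, and*
$$\|y_n-v\|\le\|x_n-v\|+\delta/2,\quad\forall v\in C. \tag{5}$$

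Observe that
$$\langle x,\phi_t\rangle\le2\delta\ \text{ for all }t\ge\tau\quad\Longrightarrow\quad g_0(x)\ge\min\{\sigma(\tau),\epsilon\delta\}. \tag{6}$$
Hence $g>0$ everywhere, and $A_1$ is the product of a positive function and the monotone linear operator $B$. The function $g$ is $3\epsilon$-Lipschitz, $g\le2\epsilon R\le\delta$, and $\|B\|\le1$. So $\|A_1x\|\le\delta/2$, and $A_1$ has Lipschitz constant at most $5\epsilon R\le\mu/2$. It follows that $A_2$ is $\mu$-Lipschitz. By Lemma 3.1, $\lambda_n=1$.

The mapping $A_2$ has constant norm, so it satisfies (N). Since $A_2x-A_1x$ is parallel to $\nu$, we have $\langle A_2x,v\rangle=\langle A_1x,v\rangle$ for $v\in V$. Thus $A_2$ is pseudomonotone on $C$, the two mappings have the same solutions, and in both cases $y_n=P_C(x_n-A_1x_n)$. This gives (5).

Clearly $0$ is a solution. If $z$ is a solution, testing with $0$ gives $Qz=0$. Testing with $\phi_t$ then shows that $t\mapsto\langle z,\phi_t\rangle$ is nondecreasing. This function vanishes at $\pm\infty$, so it is zero, and $z=0$.

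Finally, (1) with $v=0$ gives $\|w_n\|\le\|x_n\|$, so (3) gives $\|x_n\|\le R-1$. This proves the claim. Note that $\Pi y_n=y_n$ by (5).

We now compare $x_n$ with a simpler sequence. Put
$$k_n=\frac{\beta_n}{M}(g_0+g_1)(y_n),\qquad p_n=\frac{\beta_n}{M}g_2(y_n),\qquad h_n=k_n+p_n,$$
so that $k_n\le2\epsilon_1$ and $h_n\le\delta$. Define
$$u_0=\phi,\qquad u_{n+1}=(1-\gamma_n)e^{h_nJ}u_n+\gamma_n\phi. \tag{7}$$
Each $u_n$ is a convex combination of vectors $\phi_t$. Therefore $u_n\in C$, $\|u_n\|\le1$ and $\|u_n-\phi\|\le\sqrt2$. For a real sequence $\{\alpha_i\}$, write
$$\theta_{i,n}=\prod_{i\le j<n}(1-\gamma_j),\qquad[\alpha]_n=\sum_{i<n}\theta_{i+1,n}\alpha_i.$$
By (4), $\|u_{n+1}-\phi\|\le(1-\gamma_n)(\|u_n-\phi\|+h_n)$. Hence
$$\|u_n-\phi\|\le\theta_{i,n}\|u_i-\phi\|+\sum_{i\le j<n}k_j+[p]_n,\quad i\le n. \tag{8}$$

**Claim 2.** *There are $K_0>0$, $M\ge4$ and $N_1\geq1$, independent of $\epsilon_1$ and $\sigma$, such that*
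$$\|x_n-u_n\|^2+[p]_n\le\delta^2/8+2K_0[k^2]_n,\quad\forall n\ge N_1. \tag{9}$$

Put $d_n=x_n-u_n$ and $q_n=\|Qy_n\|$. Since $J$ is skew-adjoint,
$$\beta_n\langle Ay_n,u_n-y_n\rangle=h_n\langle Ju_n,y_n\rangle-Mh_nq_n^2.$$
Convexity and (1) therefore give
$$\|d_n+\beta_n(w_n-x_n)\|^2\le\|d_n\|^2-a(1-\mu)r_n^2+2h_n\langle Ju_n,y_n\rangle-2Mh_nq_n^2.$$
By (3) and (7), we have $d_{n+1}=d_n+\beta_n(w_n-x_n)+\xi_n$, where
$$\xi_n=\gamma_n(b-d_n)-h_nJu_n+O(h_n^2+\gamma_n^2).$$
Here and below, the implied constants depend only on $R$. Since $\langle b,d_n\rangle\le R(q_n+r_n)$ and $\langle Ju_n,d_n\rangle=\langle Ju_n,y_n\rangle+O(r_n)$, expanding the square yields
$$\begin{aligned}\|d_{n+1}\|^2\le{}&(1-2\gamma_n)\|d_n\|^2+2R\gamma_nq_n-2Mh_nq_n^2-a(1-\mu)r_n^2\\&+O\big((h_n+\gamma_n)r_n+h_n^2+\gamma_n^2\big).\end{aligned}$$
By Young's inequality, there is $K_0=K_0(R,a,\mu)$ with
$$\|d_{n+1}\|^2\le(1-\gamma_n)\|d_n\|^2+2R\gamma_nq_n-2Mh_nq_n^2+K_0(h_n^2+\gamma_n^2).$$

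Fix $M=\max\{4,(2K_0+1)/\delta_1^2\}$. With $\bar q_n=(q_n-\delta_1)_+$, we have
$$2Rq_n\le\frac{\delta^2}{16}+2R\bar q_n,\qquad2Mh_nq_n^2\ge a\epsilon\bar q_n^{\,3}+M\delta_1^2p_n,\qquad h_n^2\le2k_n^2+2p_n.$$
Also, $2R\gamma_n\bar q_n-a\epsilon\bar q_n^{\,3}+K_0\gamma_n^2\le K_1\gamma_n^{3/2}$ for some $K_1=K_1(R,a,\mu,\epsilon)$. Consequently,
$$\|d_{n+1}\|^2+p_n\le(1-\gamma_n)\|d_n\|^2+\gamma_n\delta^2/16+K_1\gamma_n^{3/2}+2K_0k_n^2.$$
Iterating gives
$$\|d_n\|^2+[p]_n\le\theta_{0,n}R^2+\delta^2/16+K_1[\gamma^{3/2}]_n+2K_0[k^2]_n.$$
By Condition 4, $\theta_{0,n}\to0$ and $[\gamma^{3/2}]_n\to0$. This proves the claim.

We can now make the remaining choices. Fix $\epsilon_1\in(0,\epsilon]$ so that, with $\Delta=\epsilon_1e^{\tau_0}$,
$$N_1\epsilon_1\le\delta,\qquad30K_0\Delta\le\delta^2/8.$$
Put $c_1=5a\delta\epsilon_1/M$. For each index $m$, define
$$j(m)=\Big\lfloor\frac{\delta}{\sup_{n\ge m}\gamma_n}\Big\rfloor,\qquad\tau(m)=\log(1+c_1j(m)),$$
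and let $l(m)$ be the least $n>m+j(m)$ with $\theta_{m+j(m),n}<5\delta$. Since $\tau(m)\to\infty$, we can fix $N_2\ge N_1$ with $\tau(m)\ge\tau_0$ for $m\ge N_2$. In particular, $\gamma_n\le\delta$ for $n\ge N_2$. Set
$$\sigma(t)=\min\Big(\{\epsilon_1e^{-t},\ \delta/N_2\}\cup\{\delta/l(m):m\ge N_2,\ \tau(m)\le t\}\Big).$$
The minimum is over a finite set, so $\sigma$ is positive, and it is nonincreasing. The mapping $A$ is now fixed.

By (5) and (9), whenever $n\ge N_1$ and $[k^2]_n\le15\Delta$, we have
$$\|x_n-u_n\|\le\delta/2,\qquad\|y_n-u_n\|\le\delta,\qquad[p]_n\le\delta. \tag{10}$$
If (10) holds and $g_1(y_n)>0$, then $\|u_n-\phi_t\|<31\delta$ for some $t\ge\rho$. Since $\rho/2\ge5000\delta$, we conclude that, under (10),
$$g_1(y_n)>0\quad\Longrightarrow\quad\|u_n\|>1-31\delta\ \text{ and }\ \|u_n-\phi\|>1000\delta. \tag{11}$$

Call $l\ge N_2$ a *return index* if $\|u_l-\phi\|\le20\delta$ and $[k^2]_l\le10\Delta$.

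**Claim 3.** *$N_2$ is a return index.*

Let $N_1\le n\le N_2$, and suppose that $g_1(y_i)=0$ for $N_1\le i<n$. Then
$$\sum_{i<n}k_i\le N_1\epsilon_1+N_2\sigma(0)\le2\delta.$$
So $[k^2]_n\le\Delta$, and (10) holds. By (8), $\|u_n-\phi\|\le3\delta$, and (11) gives $g_1(y_n)=0$. The claim follows by induction.

**Claim 4.** *If $l$ is a return index, there is $m>l$ with $\|u_m-\phi_\rho\|\le22\delta$ and $[k^2]_m\le11\Delta$.*

Put $s_l=0$ and $s_{n+1}=(1-\gamma_n)(s_n+h_n)$. Let $m\le\infty$ be the first index with $s_m\ge\rho$. For finite $n\in[l,m]$, we have $s_n\le\rho+\delta$ and $\sum_{l\le i<n}\theta_{i+1,n}h_i\le2s_n$. Thus
$$[k^2]_n\le10\Delta+4\epsilon_1s_n\le11\Delta,$$
and (10) holds. For the same indices,
$$\|u_n-\phi-s_nJ\phi\|\le20\delta\,\theta_{l,n}+10\rho s_n. \tag{12}$$
Indeed, (12) holds for $n=l$. If it holds for some $n<m$, then $\|u_n-\phi\|\le2\rho$, and (4) gives
$$\|e^{h_nJ}u_n-u_n-h_nJ\phi\|\le8\rho h_n+2h_n^2\le10\rho h_n.$$
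By (7), inequality (12) follows for $n+1$.

Suppose that $m=\infty$. Choose $\tau\ge0$ with $|\langle\phi,\phi_t\rangle|+|\langle J\phi,\phi_t\rangle|\le\delta/2$ for $t\ge\tau$. By (10) and (12), for all large $n$ we have $\langle y_n,\phi_t\rangle\le2\delta$ for every $t\ge\tau$. By (6), $\liminf h_n>0$. Since $s_{n+1}-s_n\ge h_n-\gamma_n$, this contradicts $s_n<\rho$.

So $m$ is finite, and (4) and (12) give
$$\|u_m-\phi_\rho\|\le20\delta+20\rho^2+\delta+2\rho^2\le22\delta.$$

**Claim 5.** *For $m$ as in Claim 4 and $m'=m+j(m)$, we have $\langle x_{m'},\phi\rangle\le1/4$, and $l(m)$ is a return index.*

For $n\ge m$, put $t_n=\rho+\sum_{m\le i<n}h_i$. Put $\vartheta_n=1$ for $m\le n\le m'$ and $\vartheta_n=\theta_{m',n}$ for $n>m'$. We prove by induction that, for $m\le n<l(m)$:

(i) $g_0(y_n)\le\sigma(t_n)$ and $k_n\le2\Delta e^{-t_n}$;

(ii) $h_n\ge c_1e^{-t_n}$ if $n<m'$;

(iii) $g_1(y_n)=0$ if $\vartheta_n\le1/2$.

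Let $m\le n\le l(m)$, and assume (i)–(iii) for all indices in $[m,n)$. Then
$$\sum_{m\le i<n}k_i^2\le2\Delta\sum_{m\le i<n}e^{-t_i}(t_{i+1}-t_i)\le4\Delta.$$
Hence
$$[k^2]_n\le11\Delta\,\theta_{m,n}+4\Delta, \tag{13}$$
and (10) holds at $n$.

If $n\le m'$, then $1-\theta_{m,n}\le\delta$, and (7) gives
$$\|u_n-\phi_{t_n}\|\le24\delta. \tag{14}$$
Thus $g_1(y_n)\ge5\delta\epsilon_1e^{-t_n}$, which proves (ii).

If $n\ge m'$, then (ii) gives $e^{t_{i+1}}\ge e^{t_i}+c_1$ for $m\le i<m'$. Therefore
$$t_{m'}\ge\tau(m)\ge\tau_0. \tag{15}$$
For $n>m'$, formula (7) gives $u_n=\vartheta_n\zeta_n+(1-\vartheta_n)v_n$. Here $\zeta_n=e^{(t_n-t_{m'})J}u_{m'}$, and $v_n$ is a convex combination of the vectors $\phi_{t_n-t_i}$ with $m'<i\le n$. By (14) and (15),
$$\|\zeta_n-\phi_{t_n}\|\le24\delta,\qquad0\le\langle v_n,\phi_{t_n}\rangle\le1/8.$$
In particular, $\|\zeta_n-v_n\|\ge3/4$. Together with (14), these estimates show that in all cases
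$$\langle u_n,\phi_{t_n}\rangle\ge(1-24\delta)\vartheta_n,\qquad\|u_n\|^2\le1-\tfrac12\vartheta_n(1-\vartheta_n). \tag{16}$$

Suppose that $\vartheta_n\le1/2$, and let $m''$ be the first index with this property. Then $\vartheta_{m''}\ge0.49$. By (i), (iii) and (15), we have $k_i\le\sigma(\tau(m))\le\delta/l(m)$ for $m''\le i<n$. So (8), started at $m''$, gives
$$\|u_n-\phi\|\le3\vartheta_n+2\delta. \tag{17}$$
By (16), also $\|u_n\|\le1-\vartheta_n/8$. If $g_1(y_n)>0$, the first inequality in (11) forces $\vartheta_n<248\delta$, and then (17) contradicts the second. This proves (iii).

Suppose instead that $\vartheta_n>1/2$. By (10) and (16), every $t$ with $\|y_n-\phi_t\|<30\delta$ satisfies $\langle\phi_t,\phi_{t_n}\rangle>1/8$, and hence $t>t_n-\tau_0$. So in both cases $g_1(y_n)\le\Delta e^{-t_n}$.

If $n<l(m)$, then $\vartheta_n\ge5\delta$, and (10) and (16) give $\langle y_n,\phi_{t_n}\rangle\ge3\delta$. Thus $g_0(y_n)\le\sigma(t_n)\le\Delta e^{-t_n}$. This proves (i) and completes the induction.

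At $n=l(m)$, estimates (13) and (17) show that $l(m)$ is a return index. By (10), (14) and (15), $\langle x_{m'},\phi\rangle\le1/8+25\delta\le1/4$. This proves the claim.

By Claims 3–5, there are infinitely many return indices, at which $\langle x_n,\phi\rangle\ge1-21\delta$, and infinitely many indices at which $\langle x_n,\phi\rangle\le1/4$. Hence $\{x_n\}$ does not converge weakly. □

**Remark 3.2** (1) The stopping test of [16] is met only if $y_n$ is a solution. In the construction above, $y_n$ is not a solution for any $n\ge N_2$. Restarting at $N_2$ therefore gives a divergent run in which the test is never met.

(2) Theorems 3.1 and 3.2 use Step 2 only through (1). That inequality also holds for Korpelevich's choice $w_n=P_C(x_n-\lambda_nAy_n)$ and for Tseng's choice [17], $w_n=y_n+\lambda_n(Ax_n-Ay_n)$. So both theorems hold for these variants.

We can now answer the question of Sect. 1.

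**Theorem 3.3** *Assume Conditions 1 and 4, and fix $\lambda_0$, $\mu$ and $x_0$.*

(1) *Algorithm 3.1 converges strongly to the minimum-norm solution for every $A$ satisfying Conditions 2, 3 and* (N) *if and only if $C$ is boundedly compact or lies in no closed hyperplane.*

(2) *It does so for every $A$ satisfying Conditions 2 and 3 if and only if $C$ is boundedly compact. This remains true if only mappings that are pseudomonotone on $H$ are considered.*

*Proof* Sufficiency follows from Theorem 3.1 and Remark 3.1(a), (c). Necessity follows from Theorem 3.2. □

Our last result shows that the boundary moves as soon as Lipschitz continuity is weakened. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. Call $A:C\to H$ *$\omega$-continuous* if $\|Ax-Ay\|\le K\omega(\|x-y\|)$ for some $K$ and all $x,y\in C$.

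**Theorem 3.4** *Assume Condition 1, let $C$ be bounded, and let $\omega$ be as above. Every $\omega$-continuous pseudomonotone mapping $A:C\to H$ satisfying* (N) *has property* (W) *if and only if $C$ is compact or $\operatorname{span}(C-C)=H$.*

*Proof* Put $w(\nu)=\sup_{v\in C-C}\langle\nu,v\rangle$. The set $C-C$ is weakly compact, convex and symmetric. By Baire's theorem and separation, it spans $H$ if and only if $\inf_{\|\nu\|=1}w(\nu)>0$.

*Sufficiency.* The compact case follows from continuity. In the other case, the perturbation argument of [18] can be kept inside $C$, as follows. Let $y_k\rightharpoonup z$ be an approximate solution sequence. We may assume $Az\ne0$. By (N), $\liminf w(Ay_k)>0$, while $\inf_{x\in C}\langle Ay_k,x-y_k\rangle\to0$. Hence there are $p_k\in C$ with $\liminf\langle Ay_k,p_k-y_k\rangle>0$.

For $x\in C$ and $t\in(0,1)$, put $z_k=(1-t)x+tp_k$. For large $k$ we have $\langle Ay_k,z_k-y_k\rangle\ge0$, and so $\langle Az_k,z_k-y_k\rangle\ge0$. Since $\|z_k-x\|\le t\operatorname{diam}C$, letting $k\to\infty$ and then $t\to0$ gives $\langle Ax,x-z\rangle\ge0$. Lemma 2.1 applies.

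*Necessity.* Suppose that $C$ is not compact and that $\inf_{\|\nu\|=1}w(\nu)=0$. Let $\alpha$ be the supremum of $\limsup_k\sup_{x\in C}\langle e_k,x\rangle$ over all weakly null sequences of unit vectors $e_k$. Then $0<\alpha<\infty$. Choose such a sequence and points $y_k\in C$ with
$$\langle e_k,y_k\rangle\ge0.9\alpha,\qquad y_k\rightharpoonup z,\qquad|\langle e_j,e_k\rangle|\le1/j\quad(j<k).$$
The slices $S_k=\{x\in C:\langle e_k,x\rangle>0.8\alpha\}$ are pairwise disjoint from some index on. Otherwise, vectors of the form $(e_j+e_k)/\|e_j+e_k\|$ would give $\alpha\ge1.6\alpha/\sqrt2$. After discarding finitely many terms, we may assume that all the slices are disjoint and that none contains $z$. Put $v=(z-y_1)/\|z-y_1\|$.

Let $\chi_k(s)=s_+^2/(1-s)$ for $s\le1-1/k$, continued by its tangent line for larger $s$. These functions are convex and have Lipschitz derivatives, $\chi_k(1)\to\infty$, and the functions $1/(1+\chi_k)$ are uniformly Lipschitz. Put
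$$F_k(x)=\chi_k\big(10\langle e_k,x\rangle/\alpha-8\big).$$
For unit vectors $\nu_k$ with $\langle\nu_k,v\rangle\le0$, to be chosen below, define on $C$
$$\ell_k(x)=\langle\nu_k,x\rangle-\inf_{u\in C}\langle\nu_k,u\rangle\in[0,w(\nu_k)],\qquad B_k=\ell_k\nabla F_k-F_k\nu_k.$$
The mapping $B_k$ vanishes outside $S_k$. It is a saddle operator of the type considered in [14], and it is monotone on $C$ because
$$\begin{aligned}\langle B_kx-B_ky,x-y\rangle={}&\ell_k(x)\big[F_k(y)-F_k(x)-\langle\nabla F_k(x),y-x\rangle\big]\\&+\ell_k(y)\big[F_k(x)-F_k(y)-\langle\nabla F_k(y),x-y\rangle\big]\ge0.\end{aligned}$$
Since the slices are disjoint,
$$G:=\frac{v+\sum_kB_k}{1+\sum_kF_k}=v+\sum_k\Big[R_k-\frac{F_k}{1+F_k}(v+\nu_k)\Big],\qquad R_k=\frac{\ell_k\nabla F_k}{1+F_k}.$$
There are constants $L_k\ge1$, independent of $\nu_k$, such that $R_k$ is $L_k$-Lipschitz and $\|R_k\|\le L_kw(\nu_k)$ on $C$. Since $\omega(t)/t\to\infty$, we can choose $\nu_k$ so that
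$$L_kw(\nu_k)\le\frac1{5k},\qquad L_k\min\{t,2w(\nu_k)\}\le\omega(t),\quad\forall t\ge0.$$
The summands in $G$ are then $\omega$-continuous with a common constant, and at most one of them is nonzero at each point. So $G$ is $\omega$-continuous. Moreover, $\|v-F_k\nu_k\|\ge(1+F_k)/\sqrt2$, which gives $\|G\|\ge1/2$.

Thus $A=G/\|G\|$ is $\omega$-continuous and pseudomonotone, and it satisfies (N). Since $F_k(y_k)\to\infty$, we have $Ay_k+\nu_k\to0$. As $w(\nu_k)\to0$, the sequence $\{y_k\}$ is an approximate solution sequence. But $Az=v$ and $\langle v,y_1-z\rangle<0$, so (W) fails. □

## 4 Illustrations

All closed sets in a finite-dimensional space are boundedly compact, so the distinctions above disappear after discretization. We therefore illustrate them analytically.

**Problem 1** In $H=L^2([0,1])$, consider
$$C_1=\{x:x\ge0,\ \|x\|\le2\},\qquad C_2=\{x:0\le x\le2\},\qquad C_3=\Big\{x\in C_2:\int_0^1x(t)\,dt=1\Big\}.$$
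All three sets have empty interior. None is compact, since each contains the Rademacher functions shifted by $1$. Table 1 records what Theorems 3.3 and 3.4 give for mappings that are pseudomonotone on the feasible set and satisfy (N).

**Table 1** Conclusions under (N)

| Set | $\operatorname{span}(C-C)$ | Algorithm 3.1 converges for all Lipschitz $A$ | (W) holds for all Hölder $A$ |
|---|---|---|---|
| $C_1$ | $L^2$ | yes | yes |
| $C_2$ | $L^\infty$ | yes | no |
| $C_3$ | mean-zero functions in $L^\infty$ | no | no |

On $C_3$, Theorem 3.1 restores convergence if (N) is imposed on the mapping $x\mapsto Ax-\int_0^1(Ax)(t)\,dt$ instead of $A$.

**Problem 2** Let $H=l_2$ and $Au=(\beta-\|u\|)u$, as in [16, Example 1]. Let $C$ be any nonempty closed convex subset of the ball $\{\|u\|\le\alpha\}$, where $\beta/2<\alpha<\beta$. Then $A$ is pseudomonotone on $C$. It is not pseudomonotone on $H$, as the points $u$ and $u/2$ with $\|u\|=\beta$ show.

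When $C$ is the whole ball, (N) fails too: a point of norm $\beta/2$ is a weak limit of points of norm $\alpha$, and $\alpha(\beta-\alpha)<\beta^2/4$. Nevertheless, (T) holds for every such $C$, because $P_VAu_k\to0$ implies $P_Vu_k\to0$, and then $P_VAz=0$ at the weak limit $z$. Hence Theorem 3.1 applies to $A\circ P_C$.

## 5 Conclusions

For solvable problems with Lipschitz continuous mappings satisfying (N), pseudomonotonicity on the feasible set guarantees convergence of the method of [16] exactly when that set is boundedly compact or lies in no closed hyperplane. On the remaining sets, (N) can be met by a normal component that has no effect on the problem, and the method can diverge for any prescribed admissible parameters and starting point. The tangential condition (T) removes this defect. For Lipschitz continuous pseudomonotone mappings, it is also necessary and sufficient for weak limits of approximate solutions to be solutions. For non-Lipschitz mappings, our classification covers bounded sets only.
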